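# Column Space Estimation with Side Information: When Fewer Columns Than the Degree Are Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominant rank-$r$ column space of a matrix is to be estimated from a few full columns. The side information is that the rows are close to polynomials of degree less than $l$ on a fine equispaced grid. Even when this information is exact, the matrix itself cannot be approximated to relative error from fewer than $l$ columns. Its column space is shown to be cheaper. For exact side information and every $r\le l^{0.99}$, the number of columns necessary and sufficient for a $(1+\varepsilon)$-optimal column space is $\Theta(l\sqrt{\ln 2r}/\ln l)$. Two rounds of sampling attain this number, further rounds do not improve it, and one round needs $\Theta(l)$ columns. No incoherence or eigengap is assumed, and the error bound extends to imperfect side information.

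## I. Introduction

Low-rank approximation from sampled columns is well understood when the whole matrix can be inspected before the columns are chosen [3]–[5]. When columns are expensive, other information must guide the choice. Chae, Narayanamurthy, Bac, Mallikarjun Sharada and Mitra [1] proposed the model $\mathbf M=\mathbf{QS}+\mathbf E$, where $\mathbf S$ is a known Vandermonde matrix with $l$ rows. Their algorithm, QPMA, estimates the column space from $d$ uniformly random columns under an incoherence assumption, as in CUR+ [2]. It uses $\mathbf S$ only for the row space.

The sample size in [1, Theorem 1] is stated in terms of the rank and the incoherence. The proof, however, inverts the Gram matrix of the sampled columns of $\mathbf S$, which requires $d\ge l$. This suggests a question: *can the side information locate the column space when there are too few columns to fit the polynomials?*

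The known guarantees for this model go through fitting. Weighted least squares is near-optimal with $O(l\ln l)$ samples [8]. This was reduced to $O(l)$ [9], [11], and then to any constant factor above $l$ [10]. Polynomial structure has also been used to select reduced bases [12], but that method examines more points than the dimension of the polynomial space. Other sublinear methods read entries from every column and assume incoherence [6] or positive semidefiniteness [7]. We know of no relative-error guarantee for arbitrary polynomial rows with $d<l$.

This paper makes three contributions.

1. A two-round algorithm finds a $(1+\varepsilon)$-optimal column space from $O(l\sqrt{\ln 2r}/\ln l)=o(l)$ columns. Its error bound has an explicit term for imperfect side information.
2. A matching lower bound holds for all adaptive algorithms, even with $\mathbf E=\mathbf 0$ and exact arithmetic.
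3. Every one-round algorithm that reads at most a small constant fraction of $l$ columns has error ratio $\exp(\Omega(rl/d))$.

Several ingredients are borrowed. Ridge leverage scores and their link to low-rank approximation come from [5], and overestimating scores from a subsample comes from [5], [13]. Chebyshev partitions and stratified samples appear in polynomial regression [11], [14]. Our division into regular and irregular windows follows Kovrijkine's proof of the Logvinenko–Sereda theorem [15]. The new ingredients are matching estimates of how well a polynomial can hide from a sample sparser than its degree.

Section II gives the motivation, and Section III the problem and the algorithm. Section IV states the results and the key lemmas. All proofs are completed in the Appendix.

We write $\mathbf M_r$ for a best rank-$r$ approximation of $\mathbf M$, $\mathbf m_j$ for its $j$th column, and $\dagger$ for the pseudo-inverse. The norm $\|\cdot\|$ is Euclidean or spectral. For a polynomial, $\|\cdot\|_\infty$ is the maximum modulus for $s\in[-1,1]$, and $\|\cdot\|_1$ is the sum of the moduli of its coefficients. $T_k$ is the Chebyshev polynomial of degree $k$. The positive constants $c,C$ are absolute and may change from line to line, while $C_\gamma$ depends only on $\gamma$.

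## II. Motivating Application

In the application of [1], column $j$ lists the squared vibrational frequencies of a molecule at the point $s_j$ of a reaction path. Each column costs one quantum-chemical Hessian. The dominant column space identifies the few combinations of frequencies that account for the whole path. In model reduction, the same object is the proper orthogonal decomposition of a family of snapshots.

Two features of this setting matter here. First, an important direction may be active on only a short stretch of the path, and then incoherence fails. Second, Hessians can be computed in parallel, so a method with few rounds is preferable to a fully sequential one.

## III. Problem Formulation and Algorithm

### A. Problem setting

Let
$$\mathbf M=\mathbf{QS}+\mathbf E\in\mathbb R^{n\times m},\qquad \mathbf S=(s_j^{\,i})_{0\le i<l,\ 1\le j\le m},$$
where $\mathbf Q$ and $\mathbf E$ are unknown and arbitrary. The target rank satisfies $1\le r<n$.

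**Assumption 1.** The points $s_j$ are equispaced and $m\ge l^3$.

This assumption is in force throughout. Some oversampling of the grid is needed, since the side information is vacuous when $m=l$. An affine change of variable preserves the row space of $\mathbf S$, so we take $s_1=-1$ and $s_m=1$.

An algorithm reads at most $d$ columns and outputs an orthogonal projector $\mathbf P$ of rank $r$. The columns in each *round* are chosen together, using the data from earlier rounds. We call $\kappa=l/d$ the undersampling factor.

**Definition 1.** An algorithm has *ratio* $K\ge1$ if, for every $\mathbf M=\mathbf{QS}$, with probability at least $0.99$,
$$\|(\mathbf I-\mathbf P)\mathbf M\|_F\le K\|\mathbf M-\mathbf M_r\|_F.\tag{1}$$

With $d=l$, interpolation gives $K=1$. With $d<l$ there are two obstructions.

- **The matrix cannot be approximated.** Let its only nonzero row be a Gaussian random polynomial. Relative error then means exact recovery, which has probability zero.
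- **No deterministic algorithm has a finite ratio.** Run the algorithm on $\mathbf 0$. Take a nonzero polynomial $f$ that vanishes at the queried points, and a unit vector $\mathbf u$ with $\mathbf{Pu}=\mathbf 0$. The algorithm fails on the matrix with columns $f(s_j)\mathbf u$.

### B. Two-Round Column Sampling Algorithm

Fix $\varepsilon\in(0,1]$ and a small absolute constant $c_0$. Set
$$\delta=c_0\varepsilon/r,\qquad J=\big\lceil\sqrt{\ln(1/\delta)}\,\big\rceil,\qquad N=\lfloor d/(8J)\rfloor .$$
Write $s=\cos\theta$. Split $[0,\pi]$ into $N$ equal arcs, called *windows*, and split each window into $4J$ equal *cells*. We identify a window $\mathcal W$ or a cell $\mathcal I$ with the column indices it contains, and write $|\mathcal W|$ or $|\mathcal I|$ for their number.

**Algorithm 1.**

1. **First round.** From each cell $\mathcal I$, independently read one uniformly random column $j(\mathcal I)$. Let $\mathbf A$ have the columns $\mathbf a_{\mathcal I}=\sqrt{|\mathcal I|}\,\mathbf m_{j(\mathcal I)}$.
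2. **Scoring.** Compute
$$\mathbf G=\mathbf{AA}^{\mathsf T}+\tfrac1r\|\mathbf A-\mathbf A_r\|_F^2\,\mathbf I,\qquad \phi_{\mathcal W}=\sum_{\mathcal I\subset\mathcal W}\mathbf a_{\mathcal I}^{\mathsf T}\mathbf G^\dagger\mathbf a_{\mathcal I}.$$
For $j\in\mathcal W$ put $\omega_j=\phi_{\mathcal W}/(|\mathcal W|\sum_{\mathcal W'}\phi_{\mathcal W'})$. If all scores vanish, put $\omega_j=1/m$.
3. **Second round.** Draw $d'=\lfloor d/2\rfloor$ independent indices from $\omega$. Let $\mathbf B$ have the corresponding columns $\mathbf m_j/\sqrt{d'\omega_j}$.
4. **Output.** Return the projector $\mathbf P$ onto the top $r$ left singular vectors of $\mathbf B$.

The algorithm reads at most $d$ columns. It fits no polynomial and does not use the value of $l$.

## IV. Main Result and Proof Sketch

### A. Main Result

**Theorem 1 (Two rounds).** Let $\gamma\in(0,1)$ and
$$\Gamma=\frac{r^{1+\gamma}}{\varepsilon^3}\exp\Big(C_\gamma\,\kappa\sqrt{\ln(2r/\varepsilon)}\Big).$$
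If $l\ge3$ and $\Gamma\ln^2 l\le d\le l$, then with probability at least $0.99$, Algorithm 1 satisfies
$$\|(\mathbf I-\mathbf P)\mathbf M\|_F^2\le(1+\varepsilon)\|\mathbf M-\mathbf M_r\|_F^2+\Gamma\|\mathbf E\|_F^2.\tag{2}$$

**Theorem 2 (Any number of rounds).** If $r\le d\le cl$, every algorithm with ratio $K$ satisfies
$$K\ge l^{-4}\exp\big(c\,\kappa\sqrt{\ln 2r}\big).$$

**Theorem 3 (One round).** If $r\le d\le cl$, every one-round algorithm with ratio $K$ satisfies $K\ge\exp(c\,\kappa r)$.

**Corollary 1 (Perfect side information).** Fix $K>1$ and $\gamma\in(0,1)$. As $l\to\infty$, uniformly for $1\le r\le l^{1-\gamma}$, the least number of columns that permits ratio $K$ is as follows.

| Algorithms | Columns |
|---|---|
| Deterministic, any number of rounds | $l$ |
| Randomized, one round | $\Theta(l)$ |
| Randomized, two or more rounds | $\Theta\big(l\sqrt{\ln 2r}/\ln l\big)$ |

*Proof.* Take $\varepsilon=\min(1,K^2-1)$ and $d=\lceil a\,l\sqrt{\ln 2r}/\ln l\rceil$, where $a$ is a constant. Then $r\le d\le cl$ for large $l$. If $a$ is large, then $\Gamma\le\varepsilon^{-3}l^{1-\gamma^2/2}$, and Theorem 1 applies. If $a$ is small, Theorem 2 excludes ratio $K$. Theorem 3 excludes one round with $\lfloor al\rfloor$ columns for small $a$. The remaining claims were shown in Section III-A. ∎

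### B. Discussion

**Interpreting the error.** Like the bound in [1], inequality (2) has one term for the discarded singular values and one for the error in the side information. Here the first term has coefficient $1+\varepsilon$, and neither coefficient depends on $m$ or $n$. For fixed $r$, $\varepsilon$ and $\kappa$, the coefficient $\Gamma$ is a constant. Any fixed fraction of $l$ columns therefore gives a stable estimate once $l$ is large. The bound in [1] concerns the whole matrix in spectral norm, whereas (2) concerns the column space in Frobenius norm.

**Comparison with QPMA and CUR+.** Both methods choose their columns in one round. By Theorem 3, no change in their sampling distribution can remove the incoherence assumption from the column space step when $d\le cl$. One more round removes it.

**Recovering the matrix.** Suppose that $\mathbf E=\mathbf 0$ and that single entries can also be read. Regression onto the range of $\mathbf P$ can be solved to a factor $1+\varepsilon$, with constant probability, from $O(r\ln 2r+r/\varepsilon)$ rows sampled by leverage scores [3], [18]. Each row is determined by $l$ entries. For $n\gg r\ln 2r$, a near-optimal rank-$r$ approximation thus costs $o(nl)$ entries, although $\mathbf Q$ has $nl$ free parameters.

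**Estimating a norm.** Apply Lemma 2 below to a matrix with one nonzero row. It shows that the Euclidean norm on the grid of a polynomial of degree less than $l$ can be estimated to any fixed relative accuracy from $O(l/\ln l)$ of its values.

### C. Proof Sketch and Key Lemmas

A window of $4J$ cells has room for about $\kappa J$ zeros. These let a polynomial drop by a factor $e^{\Theta(\kappa J)}$. To drop that far at all $4J$ samples, it must in effect guess their positions to relative precision $e^{-\Theta(J)}$, which succeeds with probability $e^{-\Theta(J^2)}$. A matrix of rank $r$ has $r$ attempts, so the critical value of $J$ is $\sqrt{\ln 2r}$. A second round can compensate for a drop of $l^c$, which gives the threshold $\kappa\sqrt{\ln 2r}\asymp\ln l$. The lemmas below make this reasoning precise.

**Lemma 1 (Detection).** Let $l$ be sufficiently large in terms of $\gamma$, let $l^{-2}\le\delta\le1/2$, and let $8J\le d\le l$. There is a number $1\le\Lambda\le\delta^{-\gamma}e^{C_\gamma\kappa J}$ with the following property. Fix a polynomial $\tau\ge0$ of degree at most $2l$. Call a cell $\mathcal I\subset\mathcal W$ a *witness* for $\mathcal W$ if
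$$|\mathcal I|\,\tau(s_{j(\mathcal I)})\ge\Lambda^{-1}|\mathcal W|\max_{j\in\mathcal W}\tau(s_j).$$
Then
$$\mathbb E\sum_{\mathcal W\text{ without a witness}}\ \sum_{j\in\mathcal W}\tau(s_j)\le2\delta\sum_{j=1}^m\tau(s_j).$$

The ridge leverage scores of $\mathbf{QS}$ are the values of one such polynomial, whatever the rank of $\mathbf Q$. This leads to the next lemma.

**Lemma 2 (Gram matrix).** Assume the conditions of Theorem 1. Fix $\lambda>0$ with $r\lambda\ge\|\mathbf M-\mathbf M_r\|_F^2+\Gamma\|\mathbf E\|_F^2$. With probability at least $0.99$,
$$\pm(\mathbf{BB}^{\mathsf T}-\mathbf{MM}^{\mathsf T})\preceq\tfrac\varepsilon5(\mathbf{MM}^{\mathsf T}+\lambda\mathbf I).$$

For the lower bounds, it is not enough that a polynomial be small at the queried points, because an algorithm can extrapolate from clustered exact values. We need polynomials that are chosen without knowledge of the queries, yet lie close to polynomials that vanish exactly on them.

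Let $J$ now be any integer with $0\le J<d$. For a small absolute constant $c_1$, put
$$\varrho=\frac{J+1}{2500\,d},\qquad q=\lfloor c_1\kappa\rfloor,\qquad p=q(J+1).\tag{3}$$
Draw $\theta_0$ uniformly from $[\pi/100,99\pi/100]$. Set $s_0=\cos\theta_0$ and $t=(s-s_0)/\varrho$.

**Lemma 3 (Hiding).** Let $d\le cl$. There is a polynomial $b$, determined by $s_0$ and (3), with the following properties. Here $g$ ranges over polynomials in $t$ of degree at most $p$.

1. We have $\deg(bg)\le l/4$ and $\|bg\|_\infty\le C^p\|g\|_1$. Moreover, $|bg|\ge\|g\|_1$ on at least $cm\varrho/p^2$ grid points with $|t|\le1/17$.
2. Fix any set $X$ of $d$ grid points. With probability at least $1/2$ over $s_0$, there are $t_1,\dots,t_J\in[-1,1]$ such that, whenever $g$ vanishes at every $t_i$, some polynomial $\tilde f$ of degree at most $l/4$ vanishes on $X$ and satisfies
$$\|bg-\tilde f\|_\infty\le e^{-p}\|g\|_1.$$

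Theorems 2 and 3 follow by planting the polynomials $bg$ in the matrix and masking the difference $bg-\tilde f$ with a small Gaussian polynomial.

## V. Conclusions

With polynomial side information, the column space of a matrix can be found from asymptotically fewer columns than the matrix itself. The saving is a factor of order $\ln l/\sqrt{\ln 2r}$, and it requires both randomization and a second round. The results are asymptotic and the constants are large, so they make no prediction for the small degrees in the experiments of [1]. We have not optimized the grid condition $m\ge l^3$ or the coefficient $\Gamma$.

## Appendix

We use the following classical facts [17].

- A real trigonometric polynomial $F$ of degree at most $k$ satisfies $\int|F'|\le k\int|F|$ over a period (Bernstein).
- If such an $F$ has maximum modulus $1$, attained at $\theta_*$, then $|F(\theta)|\ge\cos k(\theta-\theta_*)$ for $|\theta-\theta_*|\le\pi/(2k)$ (M. Riesz).
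- An algebraic polynomial $f$ of degree at most $k$ satisfies $\|f'\|_\infty\le k^2\|f\|_\infty$ (Markov).
- It also satisfies $|f(z)|\le|z+\sqrt{z^2-1}|^k\|f\|_\infty$ for complex $z$, with the branch of modulus at least one (Bernstein–Walsh).

We also use a consequence of the matrix Bernstein inequality [16]. Let $\mathbf X_i\succeq0$ be independent matrices supported on a fixed subspace of dimension at most $l$, with $\|\mathbf X_i\|\le R$ and $\sum\mathbb E\mathbf X_i\preceq\mathbf I$. Then, with probability at least $0.999$,
$$\Big\|\sum(\mathbf X_i-\mathbb E\mathbf X_i)\Big\|\le C\big(\sqrt{R\ln l}+R\ln l\big).\tag{4}$$

With suitable constants, the hypotheses of each theorem force $l$ to be as large as the proofs require.

### A. Proof of Lemma 1

Windows have angular length $h=\pi/N$, and cells have angular length $h_0=h/(4J)\asymp1/d$. Thus $1\le lh\le C\kappa J$. By concavity of the sine, a cell has length $\asymp h_0\max_{\mathcal I}\sin\theta\ge ch_0^2$ in the variable $s$. Since $m\ge l^3$,
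$$|\mathcal I|\asymp mh_0\max_{\mathcal I}\sin\theta\ge c\,l\kappa^2,\qquad |\mathcal W|\le CJ^2|\mathcal I|\quad(\mathcal I\subset\mathcal W).\tag{5}$$
In particular, consecutive grid angles in $\mathcal I$ are at least $ch_0/|\mathcal I|$ apart.

**Step 1: derivatives.** Put $F(\theta)=\tau(\cos\theta)$. We claim that, for every integer $k\ge0$,
$$\sum_{\mathcal W}|\mathcal W|\sup_{\mathcal W}|F^{(k)}|\le C(\kappa J)^2(3l)^k\sum_j\tau(s_j),\tag{6}$$
where the suprema are over the arcs.

For a trigonometric polynomial $U$ of degree at most $2l$, let
$$\|U\|_*=\int_0^{2\pi}|U|\,(|\sin\theta|+1/l)\,d\theta .$$
Bernstein's inequality and the identity $U'\sin\theta=(U\sin\theta)'-U\cos\theta$ give $\|U'\|_*\le3l\|U\|_*$.

Bounding the Fourier coefficients gives $\max|F|\le l\int|F|$. So the set $\{|\sin\theta|\le c/l\}$ carries at most half of $\int|F|$, and therefore $\|F\|_*\le C\int_{-1}^1\tau$. Next,
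$$\int_{-1}^1\tau\le\frac2{m-1}\Big(\sum_j\tau(s_j)+\int_{-1}^1|\tau'|\Big),\qquad\int_{-1}^1|\tau'|\le l\|F'\|_*\le Cl^2\int_{-1}^1\tau .$$
As $m\ge l^3$, it follows that $m\|F\|_*\le C\sum_j\tau(s_j)$.

Finally, $\sup_{\mathcal W}|U|\le\int_{\mathcal W}(|U|/h+|U'|)$, and $|\mathcal W|\le Cmlh^2(\sin\theta+1/l)$ for every $\theta$ in the window. Hence
$$\sum_{\mathcal W}|\mathcal W|\sup_{\mathcal W}|U|\le Cm(lh)^2\|U\|_*.$$
Taking $U=F^{(k)}$ proves (6).

**Step 2: interpolation.** In this proof, $q$ is a positive integer to be chosen, and $p=qJ$. Put $\eta=e^{-J/2}$, and suppose that $\eta|\mathcal I|\ge q$ for every cell.

Let $Z\subset\mathcal W$ be a fixed set that contains all $4J$ samples of the window with probability greater than $\delta$. The product of its relative sizes in the cells then exceeds $\delta\ge e^{-J^2}$. So $Z$ has relative size at least $\eta$ in at least $2J$ cells. Select $J$ of these cells, no two adjacent. In each, select $q$ points of $Z$ with angular gaps at least $c\eta h_0/q$.

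We bound the Lagrange basis polynomials in the variable $\theta$ for these $p$ nodes, using
$$i!\,(k-1-i)!\ge(k/2e)^{k-1}\qquad(0\le i<k).$$
The distances from one node to the others in its cell have product at least $(c\eta h_0)^{q-1}$. The $i$th and $i'$th selected cells are at least $|i-i'|h_0$ apart. Hence the distances to the remaining nodes have product at least
$$(Jh_0/2e)^{q(J-1)}=(h/8e)^{p-q}.$$
Each basis polynomial is therefore at most $(8e)^p(CJ/\eta)^q\le C^p$ in modulus on the window. The interpolation remainder formula gives, for an absolute constant $C_1\ge e$,
$$\sup_{\mathcal W}F\le C_1^p\max_ZF+R_{\mathcal W},\qquad R_{\mathcal W}=\frac{h^p}{p!}\sup_{\mathcal W}|F^{(p)}|.\tag{7}$$

**Step 3: choice of $q$.** By (6), there is an absolute constant $C_2\ge1$ such that, for $p\ge\kappa J$,
$$2\sum_{\mathcal W}|\mathcal W|R_{\mathcal W}\le(C_2\kappa J/p)^p\sum_j\tau(s_j).$$
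Put $A=C_1^{1/\gamma}$. Take the least $q$ for which $p\ge AC_2\kappa J$ and $A^{-p}\le\delta$. Then
$$C_1^p\le\delta^{-\gamma}e^{C_\gamma\kappa J},\qquad q\le C_\gamma(\kappa+J).$$
Since $J\le\sqrt{2\ln l}+1$, (5) gives $\eta|\mathcal I|\ge q$ for large $l$, as Step 2 requires.

Call a window *regular* if $R_{\mathcal W}\le\frac12\sup_{\mathcal W}F$. The other windows carry at most a fraction $\delta$ of $\sum_j\tau(s_j)$.

Take $\Lambda=3CJ^2C_1^p$, with $C$ from (5). If a window has no witness, all its samples lie in
$$Z=\Big\{F<\frac{\sup_{\mathcal W}F}{3C_1^p}\Big\}.$$
For a regular window this has probability at most $\delta$, since otherwise (7) would give $0<\sup F\le\frac56\sup F$. Adding the two contributions proves the lemma. ∎

### B. Proofs of Lemma 2 and Theorem 1

Put $\mathbf L=\mathbf{QS}$ and $\mathbf H=\mathbf{LL}^{\mathsf T}+\lambda\mathbf I$. Let $\mathbf V=\mathbf H^{-1/2}\mathbf L$ and $\mathbf Y=\mathbf H^{-1/2}\mathbf E$, with columns $\mathbf v_j$ and $\mathbf y_j$. Then $\|\mathbf V\|\le1$. Also $\|\mathbf v_j\|^2=\tau(s_j)$ for a fixed polynomial $\tau\ge0$ of degree less than $2l$. We call a sum of these values a *mass*.

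Since $\|\mathbf L-\mathbf L_r\|_F^2\le\|\mathbf L-\mathbf M_r\|_F^2\le2r\lambda$, we have
$$\sum_j\tau(s_j)\le3r,\qquad\|\mathbf Y\|_F^2\le\|\mathbf E\|_F^2/\lambda\le\alpha:=r/\Gamma .$$
Take the constant in the definition of $\Gamma$ large. Then the hypotheses of Lemma 1 hold, and both
$$\Lambda\alpha/\varepsilon^2\qquad\text{and}\qquad r(\kappa J)^2\Lambda\ln^2l/(\varepsilon^2d)\tag{8}$$
are smaller than any prescribed absolute constant.

**First round.** For a unit vector $\mathbf z$, apply (6) with $k=0$ to the polynomial with values $(\mathbf z^{\mathsf T}\mathbf v_j)^2$. This shows that $|\mathcal I|\|\mathbf v_j\|^2\le C(\kappa J)^2$ for $j\in\mathcal I$. By (4), Markov's inequality and Lemma 1, each of the following holds with probability at least $0.999$:

- $\sum_{\mathcal I}|\mathcal I|\mathbf v_{j(\mathcal I)}\mathbf v_{j(\mathcal I)}^{\mathsf T}\preceq C(\kappa J)^2\ln l\cdot\mathbf I$.
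- $\sum_{\mathcal I}|\mathcal I|\|\mathbf y_{j(\mathcal I)}\|^2\le1000\alpha$.
- $\|\mathbf A-\mathbf A_r\|_F^2\le1000r\lambda$.
- The windows without a witness have mass at most $6000\delta r$.

For the third item, project $\mathbf A$ off the column space of $\mathbf M_r$ and take expectations. Condition on all four events. The first three give $\mathbf G\preceq\chi\mathbf H$ with $\chi=C(\kappa J)^2\ln l$. Since $\mathbf a_{\mathcal I}$ lies in the range of $\mathbf G$,
$$\mathbf a_{\mathcal I}^{\mathsf T}\mathbf G^\dagger\mathbf a_{\mathcal I}\ge\chi^{-1}|\mathcal I|\,\|\mathbf v_{j(\mathcal I)}+\mathbf y_{j(\mathcal I)}\|^2 .$$
The singular value decomposition of $\mathbf A$ gives $\sum_{\mathcal W}\phi_{\mathcal W}\le2r$.

Call a window *good* if it has a witness with $\|\mathbf y_{j(\mathcal I)}\|\le\frac12\|\mathbf v_{j(\mathcal I)}\|$, and *bad* otherwise. For every $j$ in a good window,
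$$\omega_j\ge\frac{\|\mathbf v_j\|^2}{8r\chi\Lambda}.\tag{9}$$
A bad window with a witness $\mathcal I$ has mass at most $4\Lambda|\mathcal I|\|\mathbf y_{j(\mathcal I)}\|^2$. The total mass of the bad windows is therefore at most $\mu:=6000\delta r+4000\Lambda\alpha$.

**Second round.** Let $\hat{\mathbf V}$ and $\hat{\mathbf Y}$ consist of the sampled and rescaled columns of $\mathbf V$ and $\mathbf Y$. Then $\mathbf H^{-1/2}\mathbf B=\hat{\mathbf V}+\hat{\mathbf Y}$.

By (9), inequality (4) applies to the part of $\hat{\mathbf V}\hat{\mathbf V}^{\mathsf T}$ from good windows, with $R=8r\chi\Lambda/d'$. Its mean is the corresponding part of $\mathbf{VV}^{\mathsf T}$. The part from bad windows has trace at most $1000\mu$ with probability at least $0.999$. Likewise $\|\hat{\mathbf Y}\|_F^2\le1000\alpha$ with probability at least $0.999$.

If $c_0$ and the quantities (8) are small enough, these three events imply
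$$\big\|(\hat{\mathbf V}+\hat{\mathbf Y})(\hat{\mathbf V}+\hat{\mathbf Y})^{\mathsf T}-(\mathbf V+\mathbf Y)(\mathbf V+\mathbf Y)^{\mathsf T}\big\|\le\varepsilon/10 .$$
Because $\|\mathbf E\|^2\le\lambda/2$, we have $\mathbf H\preceq2(\mathbf{MM}^{\mathsf T}+\lambda\mathbf I)$. The seven failure probabilities sum to less than $0.01$. This proves Lemma 2. ∎

**Proof of Theorem 1.** Let $\mathbf P_*$ be an optimal projector for $\mathbf M$. Put
$$x=\|(\mathbf I-\mathbf P)\mathbf M\|_F^2,\qquad x_*=\|\mathbf M-\mathbf M_r\|_F^2,\qquad\mathbf\Delta=\mathbf{MM}^{\mathsf T}-\mathbf{BB}^{\mathsf T}.$$
Let $\mathbf\Pi$ project onto the sum of the ranges of $\mathbf P$ and $\mathbf P_*$. Both $\mathbf\Pi-\mathbf P$ and $\mathbf\Pi-\mathbf P_*$ are projectors of rank at most $r$. The optimality of $\mathbf P$ for $\mathbf B$ and Lemma 2 give
$$x-x_*\le\operatorname{tr}\big((\mathbf\Pi-\mathbf P)\mathbf\Delta\big)-\operatorname{tr}\big((\mathbf\Pi-\mathbf P_*)\mathbf\Delta\big)\le\tfrac\varepsilon5(x+x_*+2r\lambda).$$
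Take $r\lambda=x_*+\Gamma\|\mathbf E\|_F^2$ and rearrange to get (2). If this value is zero, let $\lambda\downarrow0$, which is allowed because the algorithm does not depend on $\lambda$. ∎

### C. Proof of Lemma 3

**Step 1: the polynomial $b$.** Choose an odd $k$ with $32\le k\varrho\le34$. With $u=(s-s_0)/2$, define
$$\beta(s)=\frac{\sin(k\arcsin u)}{ku}=\pm\frac{T_k(u)}{ku}.$$
This is a polynomial of degree $k-1$. For $s\in[-1,1]$,
$$|\beta|\le\min\Big(1,\frac1{16|t|}\Big),\qquad\beta\ge\tfrac12\quad\text{when }|t|\le\tfrac1{17}.\tag{10}$$
The interval $|t|\le1/17$ lies inside $-1\le s\le1$, because $\varrho\le1/2500$.

Bernstein–Walsh and Cauchy's estimates give an absolute constant $C_3$ with
$$\max_{|t|\le1/17}|g|\ge2C_3^{-p}\|g\|_1.$$
Let $D=C_4p$ for a large absolute integer $C_4$, and set
$$b=C_3^p\,(2\beta)^{D+p}.$$
By (10), $|\beta^pg|\le\|g\|_1$, which gives the upper bound in part 1.

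By Markov's polynomial inequality, $|g|$ is at least half of its maximum on a subinterval of $|t|\le1/17$ of $t$-length $1/(34p^2)$. There $|bg|\ge\|g\|_1$. Since $p^2/\varrho\le Cl^2$ and $m\ge l^3$, this subinterval contains at least $cm\varrho/p^2$ grid points. Degrees are checked in Step 4.

**Step 2: a polynomial that vanishes on $X$ and is often large.** Let $w(s)=\prod_{x\in X}(s-x)$. Choose a monic polynomial $v$ of degree $9d$ that minimizes $\|wv\|_\infty$, and put $H=wv/\|wv\|_\infty$.

The function $|w|v$ attains its maximum modulus with alternating signs at $9d+1$ points. Otherwise a polynomial of lower degree would match the sign of $v$ on the extremal set, and subtracting a small multiple of it would reduce the norm. So each of the $9d$ gaps between these points contains a zero of $v$, and all $10d$ zeros of $H$ are real.

By Riesz's lemma, each gap contains two disjoint arcs of angular length $\pi/(30d)$ on which $|H|\ge1/2$. These arcs have total length $0.6\pi$. Thus $|H(s_0)|\ge1/2$ with probability at least $0.58/0.98>0.59$.

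The density of $s_0$ is at most $11$. The expected number of zeros of $H$ with $|t|\le1$, counted with multiplicity, is therefore at most $220d\varrho<0.09(J+1)$.

Hence, with probability at least $1/2$, we have $|H(s_0)|\ge1/2$ and there are at most $J$ such zeros. Assume this event. Take these zeros as the $t_i$, and pad the list arbitrarily to length $J$.

**Step 3: a local inverse.** Divide $H$ by $t-t_i$ for each of these zeros, ignoring the padding, and call the quotient $H_1(t)$. It has no zeros in the disc $|t|\le1$, and $|H_1(0)|\ge1/2$.

Since $s_0$ is bounded away from $\pm1$, Bernstein–Walsh gives $|H|\le e^{Cd\varrho}\le e^{Cp}$ on the complex circle $|t|=2$. We have $|H_1|\le|H|$ whenever $|t|\ge2$. By the maximum principle, $|H_1|\le e^{Cp}$ on the disc $|t|\le2$, and hence also for all $s\in[-1,1]$.

Harnack's inequality, applied to $Cp-\ln|H_1|$ in the unit disc, gives $|1/H_1|\le e^{C'p}$ for $|t|\le1/2$. Let $B\ge1$ be the larger of these two bounds.

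Let $H_2$ be the Taylor polynomial of $1/H_1$ at $t=0$ of degree less than $D$. Its $i$th coefficient has modulus at most $B2^i$. For all $s\in[-1,1]$,
$$|1-H_1H_2|\le3B^2(4|t|)^D.\tag{11}$$
For $|t|\le1/4$, this follows by summing the tail of the Taylor series. For $|t|\ge1/4$, it follows from $|H_2|\le2B(4|t|)^D$.

**Step 4: conclusion.** Put $\tilde f=bgH_1H_2$. The factor $g$ vanishes at the points of $X$ with $|t|\le1$, and $H_1$ vanishes at the others. By (10) and (11),
$$\|bg-\tilde f\|_\infty\le3B^2(2C_3)^p\,2^{-D}\|g\|_1\le e^{-p}\|g\|_1$$
once $C_4$ is large.

Both $bg$ and $\tilde f$ have degree at most $(D+p)k+p+10d+D\le Cqd$, where $C$ does not depend on $c_1$. This is at most $l/4$ for small $c_1$. ∎

### D. Proof of Theorem 2

In this proof and the next, we construct a random matrix on which every deterministic algorithm violates (1) with probability above a fixed constant greater than $0.01$. Averaging over the random seed then covers randomized algorithms.

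We may assume that exactly $d$ distinct columns are read, at a set $X$ of grid points. Only the first $r+1$ rows will be nonzero. To the output $\mathbf P$ we associate a unit vector $\mathbf z\in\mathbb R^{r+1}\subset\mathbb R^n$ with $\mathbf{Pz}=\mathbf 0$, so that
$$\|(\mathbf I-\mathbf P)\mathbf M\|_F\ge\|\mathbf z^{\mathsf T}\mathbf M\|.$$
We identify polynomials with their vectors of grid values. Let $\mathcal P\subset\mathbb R^m$ be the row space of $\mathbf S$, and let $\mathcal P_X$ be the subspace that vanishes on $X$.

**Step 1: guessing the zeros.** Draw $s_0$ as in Lemma 3. Independently, draw $y_1,\dots,y_J$ uniformly from $[-1,1]$. Set
$$g(t)=\prod_{i=1}^J(t-y_i)^q,\qquad\mathbf f=bg/\|bg\|.$$
Note that $\|g\|_1\ge1$.

Fix $X$, and put $\eta=e^{-C(J+1)}$ with $C$ large. With probability at least $\frac12(\eta/2)^J$, part 2 of Lemma 3 applies and $|y_i-t_i|\le\eta$ for every $i$. On this event,
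$$\tilde g(t)=\prod_{i=1}^J\big[(t-y_i)^q-(t_i-y_i)^q\big]$$
vanishes at every $t_i$, and $\|g-\tilde g\|_1\le J(2^q+1)^J\eta^q$. Since $\eta^q=e^{-Cp}$, a large $C$ gives
$$\|b(g-\tilde g)\|_\infty\le e^{-p},\qquad\|\tilde g\|_1\le2\|g\|_1.$$
So $bg$ is uniformly within $3e^{-p}\|g\|_1$ of an element of $\mathcal P_X$. Part 1 of Lemma 3 and $p^2/\varrho\le Cl^2$ now give
$$\operatorname{dist}(\mathbf f,\mathcal P_X)\le\zeta:=Cle^{-p}.\tag{12}$$

Choose the largest $J\ge0$ with $(\eta/2)^J\ge1/r$. Then $J<r\le d$ and $J+1\ge c\sqrt{\ln 2r}$. For each fixed $X$, (12) holds with probability at least $1/(2r)$, and $p\ge c\kappa\sqrt{\ln 2r}$.

Suppose, for a contradiction, that $K<l^{-4}e^p$. Then $K\zeta\le Cl^{-3}$, and in particular $\zeta\le1/2$.

**Step 2: the random matrix.** Put $\sigma=100l\zeta$ and
$$\mathbf M=\sum_{i=1}^ra_i\mathbf u_i\mathbf f_i^{\mathsf T}+\sigma\mathbf\Xi .$$
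The $a_i$ are fair bits, the $\mathbf u_i$ are uniform unit vectors in $\mathbb R^{r+1}$, and the $\mathbf f_i$ are copies of $\mathbf f$. The $r+1$ rows of $\mathbf\Xi$ are standard Gaussian vectors in $\mathcal P$. All of these are independent. The rows of $\mathbf M$ are exactly polynomial, and $\|\mathbf M-\mathbf M_r\|_F\le\sigma\|\mathbf\Xi\|_F$.

Run the algorithm to obtain $X$ and $\mathbf z$. Call an index $i$ *hidden* if
$$\operatorname{dist}(\mathbf f_i,\mathcal P_X)\le\zeta\qquad\text{and}\qquad|\mathbf z^{\mathsf T}\mathbf u_i|\ge c/\sqrt r .$$
Here $c$ is chosen so that the second condition has probability at least $1/2$ for any fixed $\mathbf z$.

Given the bits, the pairs $(\mathbf u_i,\mathbf f_i)$ with $a_i=0$ are independent of the run. Each is hidden, independently, with probability at least $1/(4r)$. So a hidden index exists with probability at least
$$1-\Big(1-\frac1{8r}\Big)^r>0.117.$$
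Also $\|\mathbf\Xi\|_F\le20l$ except with probability at most $1/400$. The intersection $\mathcal E$ of these two events has probability greater than $0.11$.

**Step 3: switching a hidden bit.** Fix all the pairs $(\mathbf u_i,\mathbf f_i)$. Given $(\mathbf a,\mathbf M)$ with a hidden index, let $i$ be the first one. Let $\tilde{\mathbf f}_i$ be the projection of $\mathbf f_i$ onto $\mathcal P_X$. Flip $a_i$ to obtain $\mathbf a'$, and set
$$\mathbf M'=\mathbf M+(a_i'-a_i)\,\mathbf u_i\tilde{\mathbf f}_i^{\mathsf T}.$$
The two matrices agree on $X$, so the algorithm has the same run on both. The map $(\mathbf a,\mathbf M)\mapsto(\mathbf a',\mathbf M')$ is therefore an involution. It is a translation on each of finitely many pieces, indexed by $(\mathbf a,X,i)$. So it preserves the product of counting measure and Lebesgue measure.

The corresponding Gaussian parts satisfy $\|\mathbf\Xi'-\mathbf\Xi\|_F\le\zeta/\sigma=1/(100l)$. On $\mathcal E$, the probability density at the image is thus at least $0.8$ times the original density.

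On $\mathcal E$, inequality (1) cannot hold for both matrices. If it did, then
$$\frac c{2\sqrt r}\le\|\mathbf z^{\mathsf T}(\mathbf M'-\mathbf M)\|\le42Kl\sigma\le\frac Cl,$$
which is false for large $l$ because $r\le l$. Hence
$$0.11<\Pr(\mathcal E)\le(1+1/0.8)\Pr(\text{failure}),$$
and the failure probability exceeds $0.04$. ∎

### E. Proof of Theorem 3

The set $X$ is now fixed in advance. Apply Lemma 3 with $J=r-1$, so that $p=qr\ge c\kappa r$ and $l\varrho\le Cp$. By (10),
$$\int_0^\pi\beta(\cos\theta)^2\,d\theta\le C\varrho,\qquad\sum_j\beta(s_j)^2\le Cm\varrho.\tag{13}$$

Put $\sigma=C\sqrt\varrho\,e^{-p}$ with $C$ large. For a polynomial $g$ in $t$ of degree less than $r$ and a vector $\boldsymbol\xi$, define
$$\mathcal A(g,\boldsymbol\xi)=\beta^2bg+\sigma\beta\sum_{0\le i\le l/2}\xi_iT_i .$$
This polynomial has degree less than $l$.

Given $s_0$, generate $r+1$ independent rows of $\mathbf M$ by applying $\mathcal A$ to standard Gaussian coefficient vectors. The first summands span a space of dimension at most $r$. By (13), with probability at least $0.9$,
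$$\|\mathbf M-\mathbf M_r\|_F^2\le Cr\sigma^2l\,m\varrho\le Cp^2e^{-2p}m\varrho.\tag{14}$$

With probability at least $1/2$, part 2 of Lemma 3 applies to $s_0$. Fix such an $s_0$. Choose $g$ of degree less than $r$ that vanishes at every $t_i$ and has $\|g\|_1=1$. Let $\tilde f$ be the polynomial given by the lemma, and define $\boldsymbol\xi$ by
$$\sigma\sum_i\xi_iT_i=\beta(\tilde f-bg).$$
Parseval's identity and (13) give $\|\boldsymbol\xi\|\le1$. The coefficient vector $(g,\boldsymbol\xi)$ therefore has norm at most $\sqrt2$. Its image under $\mathcal A$ is $\beta^2\tilde f$, which vanishes on $X$.

Normalize this coefficient vector, and call its image $\mathbf w$. By part 1 of Lemma 3 and (10), $\|\mathbf w\|^2\ge cm\varrho/p^2$. Splitting each Gaussian coefficient vector along this direction gives
$$\mathbf M=\mathbf M_0+\mathbf x\mathbf w^{\mathsf T},$$
where $\mathbf x\in\mathbb R^{r+1}$ is standard Gaussian and independent of $\mathbf M_0$.

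The observed columns, and hence $\mathbf z$, depend only on $\mathbf M_0$. Given $\mathbf M_0$, the component of $\mathbf z^{\mathsf T}\mathbf M$ along $\mathbf w$ is Gaussian with standard deviation $\|\mathbf w\|$. So $\|\mathbf z^{\mathsf T}\mathbf M\|\ge\|\mathbf w\|/2$ with probability at least $0.6$.

Combining this with (14), with probability at least $\frac12(0.6-0.1)=\frac14$,
$$\frac{\|(\mathbf I-\mathbf P)\mathbf M\|_F}{\|\mathbf M-\mathbf M_r\|_F}\ge\frac{c\,e^p}{p^2}\ge e^{p/2}.$$
The last inequality holds because $d\le cl$ makes $p$ large. ∎

## References

[1] J. Chae, P. Narayanamurthy, S. Bac, S. Mallikarjun Sharada, and U. Mitra, "Matrix approximation with side information: When column sampling is enough," arXiv:2212.05469, 2022.

[2] M. Xu, R. Jin, and Z.-H. Zhou, "CUR algorithm for partially observed matrices," *ICML*, 2015.

[3] P. Drineas, M. W. Mahoney, and S. Muthukrishnan, "Relative-error CUR matrix decompositions," *SIAM J. Matrix Anal. Appl.*, 2008.

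[4] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, 2006.

[5] M. B. Cohen, C. Musco, and C. Musco, "Input sparsity time low-rank approximation via ridge leverage score sampling," *SODA*, 2017.

[6] A. Krishnamurthy and A. Singh, "On the power of adaptivity in matrix completion and approximation," arXiv:1407.3619, 2014.

[7] C. Musco and D. P. Woodruff, "Sublinear time low-rank approximation of positive semidefinite matrices," *FOCS*, 2017.

[8] A. Cohen and G. Migliorati, "Optimal weighted least-squares methods," *SMAI J. Comput. Math.*, 2017.

[9] X. Chen and E. Price, "Active regression via linear-sample sparsification," *COLT*, 2019.

[10] A. Chkifa and M. Dolbeault, "Randomized least-squares with minimal oversampling and interpolation in general spaces," *SIAM J. Numer. Anal.*, 2024.

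[11] A. Shimizu, X. Cheng, C. Musco, and J. Weare, "Improved active learning via dependent leverage score sampling," *ICLR*, 2024.

[12] A. Cohen, W. Dahmen, R. DeVore, and J. Nichols, "Reduced basis greedy selection using random training sets," *ESAIM: M2AN*, 2020.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[14] D. Kane, S. Karmalkar, and E. Price, "Robust polynomial regression up to the information theoretic limit," *FOCS*, 2017.

[15] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, 2001.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[18] D. P. Woodruff, "Sketching as a tool for numerical linear algebra," *Found. Trends Theor. Comput. Sci.*, 2014.
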